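\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\MDS}{\operatorname{MDS}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\title{Nearly Tight Field Size Bounds for Maximally Recoverable\\ Tensor Codes in Small Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(m,n,a,b)$-tensor code is the product of a column code of length $m$ and dimension $r=m-a$ with a row code of length $n$ and dimension $k=n-b$. It is maximally recoverable (MR) if it corrects every erasure pattern that some such product in the same characteristic corrects. The field size lower bounds of Brakensiek, Gopi and Makam and of Brakensiek, Dhar and Gopi discard all but one column parity and study the row code as a higher order MDS code.

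In this paper, we prove a lower bound that uses the other parities. Suppose that $a,b,r,k\ge2$, and let
\[
\Phi=\min\{r,ak\}\log\tbinom nb+\min\{k,br\}\log\tbinom ma .
\]
We show that, in any fixed characteristic, the least field size $q$ of an MR tensor code satisfies
\[
\Omega\big(\Phi/\log(a+b)\big)\le\log q\le O(\Phi),
\]
uniformly in all four parameters. For long, thin arrays this lower bound on $\log q$ can exceed, by an unbounded factor, anything that follows from the higher order MDS property of the two component codes. Both bounds remain true with a moderate number of global parities. The proof extracts a large multicolored sum-free set from any MR code. A logarithmic gap in the exponent remains, and the gap is larger in large characteristic.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A storage system must repair a single failed server by reading few others, and it must also survive rare events in which many servers fail together. One way to meet both demands is to arrange the symbols in an array and protect each row and each column by a code. Gopalan et al.~\cite{GHK} formalized this by the topologies $T_{m\times n}(a,b,h)$. A codeword is an $m\times n$ matrix, subject to $a$ checks on each column, $b$ checks on each row and $h$ global checks. The case $h=0$ is that of $(m,n,a,b)$-tensor codes. A code is \emph{maximally recoverable} (MR) if no other choice of coefficients, in any field of the same characteristic, corrects an erasure pattern that it fails to correct. Since the cost of encoding and repair grows with the field, the following question is basic.

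\begin{question}[\cite{GHK,BGM22}]\label{q:main}
How large must a field be in order to carry an MR code for $T_{m\times n}(a,b,h)$?
\end{question}

Most work on this question assumes $a=1$. Here we focus on $a,b\ge2$ and on fields of small characteristic, which include the fields $\F_{2^s}$ used in storage systems. Throughout, logarithms are to base $2$, $H$ is the binary entropy function, and
\[
r=m-a,\qquad k=n-b
\]
are the dimensions of the column code and the row code.

\subsection{Previous work}

\paragraph{Correctable patterns.} For $a=1$ the correctable patterns are described by counting conditions~\cite{GHK}. These conditions are not sufficient for $a,b\ge2$~\cite{HPYW}, where the problem is tied to bipartite rigidity~\cite{BDGGL}. See~\cite{BG} for a survey. Our bounds for $a,b\ge2$ do not need a characterization.

\paragraph{Constructions.} Extending an argument of Kong, Ma and Ge~\cite{KMG}, Brakensiek, Gopi and Makam~\cite{BGM22} showed that MR tensor codes exist over fields of size $O_{m,b}(n^{b(m-a)})$.

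\paragraph{Lower bounds.} Kong, Ma and Ge~\cite{KMG} proved $q=\Omega(n^2)$ for $(m,a,b)=(4,1,2)$. The first general bound is due to~\cite{BGM22}. That paper defines higher order MDS codes, written $\MDS(\ell)$, and shows that a tensor code with a single column parity is MR exactly when its row code is $\MDS(m)$. Its main lower bound says that an $(n,k)$-$\MDS(\ell)$ code needs
\[
q=\Omega_\ell\big(n^{\min\{\ell,k,n-k\}-1}\big).
\]
For general $a$, puncturing $a-1$ rows shows that the row code is $\MDS(r+1)$, whence $q=\Omega_m(n^{\min\{r+1,b,k\}-1})$. Brakensiek, Dhar and Gopi~\cite{BDG24} proved that $\MDS(3)$ already forces $q\ge\binom{n-2}{b-1}-1$. By the same puncturing, this holds for all MR tensor codes with $r\ge2$.

\paragraph{Global parities.} For $T_{n\times n}(1,1,1)$ the field size is exponential in $n$~\cite{KLR}. The case of fixed $m$ and $a=b=1$ is studied in~\cite{BDG25}. Recently Kurz~\cite{Kurz} showed that, for fixed $m\ge3$, the topology $T_{m\times n}(1,1,1)$ needs fields of size $n^{\Omega_p(m/\log m)}$ in characteristic $p$, while prime fields of size $n^{1+o(1)}$ suffice. That lower bound uses the polynomial method behind the cap set theorem, and it is the closest earlier work in technique. Its additive equations come from the global parity, which a tensor code does not have.

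\subsection{Our Contributions}

Our bounds are expressed through two quantities:
\[
\Phi=\min\{r,ak\}\log\binom nb+\min\{k,br\}\log\binom ma,
\qquad
G=\max\Big\{\min\Big\{a,\frac rk\Big\},\ \min\Big\{b,\frac kr\Big\}\Big\}.
\]
Both are unchanged by transposing the array. The second measures how unbalanced the array is, and $1\le G\le\max\{a,b\}$. Our main result is the following lower bound.

\begin{theorem}\label{thm:main}
Let $a,b,r,k\ge2$ and $0\le h\le(r-2)(k-2)/4$. If there is an MR code for $T_{m\times n}(a,b,h)$ over a field $\F_q$ of characteristic $p$, then
\[
\log q\ \ge\ \frac{\Phi}{192\,\min\{G,\ (p+1)\log(4G)\}}.
\]
In particular, this holds for every $(m,n,a,b)$-MR tensor code with $a,b,r,k\ge2$.
\end{theorem}

We complement it with an upper bound in which no parameter is treated as a constant.

\begin{theorem}\label{thm:upper}
Let $a,b,r,k\ge1$ and $0\le h\le\min\{ak,br\}$. There is an MR code for $T_{m\times n}(a,b,h)$ over every finite field of size $q\ge2^{29\Phi}$.
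\end{theorem}

Where both theorems apply, they answer Question~\ref{q:main} in each fixed characteristic, up to a factor $O(\log(4G))$ in the exponent. If $G$ is bounded, the two exponents differ by a constant factor in every characteristic.

To compare Theorem~\ref{thm:main} with the earlier approach, we record how far that approach could possibly go.

\begin{corollary}\label{cor:mdsupper}
Let $\ell,k\ge2$ and $n>k$. There is an $(n,k)$-$\MDS(\ell)$ code over every finite field of size at least $\binom nk^{116\min\{\ell,k\}}$.
\end{corollary}

So no lower bound for higher order MDS codes, applied to the row code and the column code after puncturing, can give more than
\begin{equation}\label{eq:barrier}
O\Big(\min\{r,k\}\Big(\log\tbinom nb+\log\tbinom ma\Big)\Big)
\end{equation}
as a lower bound on $\log q$. Theorem~\ref{thm:main} passes this limit both at high rate and at low rate.

\begin{corollary}\label{cor:examples}
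Let $a,b\ge2$, and let $q$ be the least size of a field of characteristic $2$ that carries an $(m,n,a,b)$-MR tensor code. The implied constants below are absolute.
\begin{enumerate}
\item If $m\ge a^2$ and $bm\le n\le m^a$, then $m^{\Omega(abm/\log b)}\le q\le m^{O(abm)}$.
\item If $k\ge2$, $m\ge a(k+1)$ and $n\ge m^2$, then $n^{\Omega(ak^2/\log a)}\le q\le n^{O(ak^2)}$.
\end{enumerate}
\end{corollary}

In the first case, with $n=bm$ and $m\ge b$, the limit~\eqref{eq:barrier} corresponds to $m^{O((a+b)m)}$. Thus, up to the logarithm, the two redundancies multiply in the true exponent, whereas puncturing can only add them. In the second case the limit is $n^{O(k^2)}$ as $n\to\infty$, whatever the value of $a$.

Theorem~\ref{thm:main} follows from an explicit inequality. For a prime $p$ and an integer $g\ge2$, put
\[
\gamma_p(g)=\log_p\ \min_{0<\xi\le1}\ \frac{1+\xi+\dots+\xi^{p-1}}{\xi^{(p-1)/g}}.
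\]
For example, $\gamma_p(2)=1$ and $\gamma_2(g)=H(1/g)$.

\begin{theorem}\label{thm:explicit}
Let $b\ge2$, and let $t\ge1$ and $g$ be integers with
\[
2\le g\le a,\qquad(2t-1)g\le r,\qquad2t\le k,\qquad0\le h\le\big(r-(2t-1)g\big)(k-2t).
\]
If there is an MR code for $T_{m\times n}(a,b,h)$ over a field $\F_q$ of characteristic $p$, then
\[
q\ \ge\ \binom{n-2t}{b-1}^{t/\gamma_p(g)}.
\]
\end{theorem}

The case $t=1$, $g=2$ is essentially the bound of~\cite{BDG24}. For another example, take $a\ge2$, $m=2a$, $k=2$, $n\ge4$ and $h=0$. Every $(n,2)$-MDS code is $\MDS(\ell)$ for all $\ell$, so the earlier approach gives only a bound linear in $n$. In characteristic $2$, Theorem~\ref{thm:explicit} gives $q\ge(n-2)^{1/H(1/a)}$.

For completeness, we also adapt the argument to a single column parity, that is, to higher order MDS codes. In fixed characteristic the result matches Corollary~\ref{cor:mdsupper} up to a logarithmic factor in the exponent.

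\begin{theorem}\label{thm:mds}
Let $n-k\ge2$ and $w=\min\{\ell,k\}\ge8$. If there is an $(n,k)$-$\MDS(\ell)$ code over a field $\F_q$ of characteristic $p$, then
\[
\log q\ \ge\ \frac{w}{48(p+1)\log w}\,\log\binom nk .
\]
\end{theorem}

\subsection{Proof Overview}

\paragraph{From erasure patterns to a linear equation.} Fix two columns. A set $S$ of $b-1$ further columns determines, up to scaling, a row codeword of minimum weight. Let $\theta(S)$ be the ratio of its entries in the two fixed columns. The argument of~\cite{BDG24} shows that $\theta$ is injective, and this ratio is our starting point.

We take $t$ blocks of $g$ rows and give each row $i$ its own set $S_i$. We then design an erasure pattern whose correctability is decided by one equation
\[
\sum_{\text{blocks }v}\ \sum_{i\text{ in block }v}c_i\,\theta_v(S_i)=0 .
\]
The coefficients do not depend on the sets $S_i$, and they sum to zero within each block. With $g$ column parities, a single column fixes the relative scaling of a whole block. This is how about $ak$ rows can take part, instead of $k$. The scalings of different blocks are linked along a binary tree, which is possible even when $b=2$.

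\paragraph{Field size lower bound.} The equation holds whenever the sets $S_i$ are constant on each block. In every other case a product of generic Reed--Solomon codes violates it, so an MR code must violate it too. Group together the $e$-th rows of all the blocks, for $e=1,\dots,g$. This produces a $g$-colored sum-free set of size $\binom{n-2t}{b-1}^t$ in the additive group of $\F_q$. The slice rank method bounds its size by $q^{\gamma_p(g)}$.

\paragraph{Upper bound.} We follow the random construction of~\cite{KMG,BGM22}. The additional point is that the patterns that matter occupy both few rows and few columns. We count them by an entropy estimate that is valid at all rates.

\subsection{Open Questions}

We do not determine the exponent up to a constant in general. The bound on multicolored sum-free sets is asymptotically tight~\cite{LS}, so removing the logarithm would require more information about MR codes than we extract.

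\begin{question}
For $a,b,r,k\ge2$, do MR tensor codes in characteristic $2$ require $\log q=\Omega(\Phi)$?
\end{question}

Over large prime fields, Theorem~\ref{thm:main} loses the full factor $G$. In view of~\cite{Kurz}, the answer might depend on the characteristic.

\begin{question}
Fix $k=2$ and $m=2a$, and let $n\to\infty$. Over prime fields, does the exponent of $n$ in the least field size tend to infinity with $a$?
\end{question}

\subsection*{Organization}

Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:tree} constructs and analyzes the erasure patterns. Section~\ref{sec:lower} proves the lower bounds for $a,b\ge2$, and Section~\ref{sec:mds} treats $\MDS(\ell)$ codes. Appendix~\ref{app:upper} proves the upper bounds, and Appendix~\ref{app:tools} contains the proofs deferred from Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

An $(n,k)$-code is a $k$-dimensional subspace of $\F^n$. It is MDS if it projects bijectively onto every $k$ coordinates. The dual of an MDS code is MDS. In an MDS code of redundancy $b$, the words supported inside a given set of $b+j$ coordinates form a space of dimension $j$, for each $j\ge0$. In particular, each set of size $b+1$ is the exact support of a codeword, which is unique up to scaling.

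An $(n,k)$-code with generator matrix $V$ is $\MDS(\ell)$ if $\dim(V_{A_1}\cap\dots\cap V_{A_\ell})$ is the same as for a generic matrix, for all $A_1,\dots,A_\ell\subseteq[n]$~\cite{BGM22}. Here $V_A$ is the span of the columns indexed by $A$.

\begin{definition}
A code $C$ for $T_{m\times n}(a,b,h)$ is given by an $(m,r)$-code $C_\col$, an $(n,k)$-code $C_\row$ and $h$ linear functionals. It consists of the matrices in $C_\col\otimes C_\row$ on which the functionals vanish. It \emph{corrects} a set $E$ of cells if no nonzero codeword is supported inside $E$. It is \emph{MR} if it corrects every pattern that is corrected by some code for the same topology over some field of the same characteristic.
\end{definition}

Correcting a pattern amounts to the nonvanishing of a minor. So it makes no difference whether the competing fields are required to be finite. If competitors of all characteristics are allowed, the definition becomes stronger and our lower bounds still apply. The upper bounds refer to the definition above.

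The \emph{nullity} of a tensor code on $E$ is the dimension of its space of words supported inside $E$.

\begin{lemma}\label{lem:basic}
Let $C$ be MR for $T_{m\times n}(a,b,h)$ in characteristic $p$.
\begin{enumerate}
\item If some $(m,n,a,b)$-tensor code in characteristic $p$ has nullity at most $h$ on $E$, then so does $C_\col\otimes C_\row$.
\item If $h\le rk-\max\{r,k\}$, then $C_\col$ and $C_\row$ are MDS.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Adding $h$ suitable functionals to the given tensor code produces a code that corrects $E$. Hence $C$ corrects $E$. But on a space of dimension greater than $h$, any $h$ functionals have a common nonzero root.

(2) Let $J$ be any set of $k$ columns and $I$ a set of $r$ rows. Choose $K\subseteq I\times J$ of size $rk-h$ containing a full row $\{i\}\times J$. A product of MDS codes has nullity $h$ on the complement of $K$. By (1), the projection of $C_\col\otimes C_\row$ to $K$ has rank at least $rk-h$, so it is onto. Thus $C_\row$ projects onto the coordinates $J$, and is MDS. The argument for $C_\col$ is symmetric.
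\end{proof}

The first case of the next lemma is the known bound on multicolored sum-free sets. It comes from the work of Croot, Lev and Pach~\cite{CLP}, Ellenberg and Gijswijt~\cite{EG}, Tao~\cite{Tao} and Blasiak et al.~\cite{BCC}; see~\cite[Theorem 1.2]{LS}. The second case has the same proof, which we include in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:slice}
Let $\F_q$ have characteristic $p$, let $g\ge2$, let $X$ be a finite set, and let $f_1,\dots,f_g:X\to\F_q$. Suppose that one of the following holds.
\begin{enumerate}
\item $\sum_{e=1}^gf_e(x_e)=0$ if and only if $x_1=\dots=x_g$.
\item There are $\lambda_1,\dots,\lambda_g:X\to\F_q$ such that $\sum_{e=1}^g\lambda_e(x_0)f_e(x_e)=0$ if and only if $x_0=x_1=\dots=x_g$.
\end{enumerate}
Then $|X|\le q^{\gamma_p(g)}$.
\end{lemma}

Take $\xi=1$ and $\xi=1/g$ in the definition of $\gamma_p$. Since $\log\frac g{g-1}\le\frac2g\le\frac{2\log g}g$ for $g\ge2$, we obtain
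\begin{equation}\label{eq:gamma}
\gamma_p(g)\le\min\Big\{1,\ \frac{(p+1)\log g}{g}\Big\}.
\end{equation}

We also need some elementary estimates, proved in the same appendix. For $x,y>0$ let
\[
\Psi(x,y)=(x+y)H\Big(\frac x{x+y}\Big)=x\log\Big(1+\frac yx\Big)+y\log\Big(1+\frac xy\Big).
\]

\begin{lemma}\label{lem:entropy}
The function $\Psi$ is homogeneous of degree one and increasing in each variable. Moreover:
\begin{enumerate}
\item $\frac13\Psi(x,y)\le\log\binom{x+y}x\le\Psi(x,y)$ for positive integers $x,y$.
\item $\log\binom{x+y}x\ge\frac16\log\binom{b+k}b$ for positive integers $x,y,b,k$ with $x\ge b/2$ and $y\ge k/2$.
\item $H(\alpha\beta)\le2\alpha H(\beta)+2\beta H(\alpha)$ for $\alpha,\beta\in(0,1)$.
\end{enumerate}
\end{lemma}

\section{Tree patterns}\label{sec:tree}

In this section the parameters satisfy the hypotheses of Theorem~\ref{thm:explicit}.

\subsection{Definition of the patterns}

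Consider the binary tree on the nodes $1,\dots,2t-1$ in which each $v<t$ has children $2v$ and $2v+1$. Its root is $1$ and its leaves are $t,\dots,2t-1$.

Index the columns by $0,\dots,n-1$. Let $B=\{0,\dots,2t-1\}$, and let $R$ be the set of the other $n-2t$ columns. Let $\cS$ be the family of $(b-1)$-subsets of $R$, and fix $S^*\subseteq R$ of size $b-2$. Partition the rows as
\[
[m]=I_1\sqcup\dots\sqcup I_{2t-1}\sqcup Q\sqcup Z,\qquad|I_v|=g,\quad|Z|=a,\quad|Q|=r-(2t-1)g.
\]
Since $2\le g\le a$, we can fix distinct $z,z'\in Z$ and a set $Y\subseteq Z\setminus\{z,z'\}$ of size $a-g$. By the bound on $h$, we can write $h=\sum_{i\in Q}h_i$ with integers $0\le h_i\le k-2t$. The rows in $Q$ serve only to use up the global parities.

Let $L=I_t\cup\dots\cup I_{2t-1}$. A \emph{labeling} is a map $\sigma:L\to\cS$. It is \emph{trivial} if it is constant on each of the blocks $I_t,\dots,I_{2t-1}$.

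\begin{definition}[Tree pattern]
The pattern $E(\sigma)$ erases the following set $E_i$ of columns in row $i$:
\[
E_i=\begin{cases}
\{v,2v,2v+1\}\cup S^*&i\in I_v,\ v<t,\\
\{v,0\}\cup\sigma(i)&i\in I_v,\ v\ge t,\\
\text{a fixed subset of $R$ of size $b+h_i$}&i\in Q,\\
R\cup B&i\in Y,\\
R\cup\{0,1\}&i=z,\\
R&i=z',\\
R\cup\{0\}&\text{all other }i\in Z.
\end{cases}
\]
\end{definition}

Read by columns, the pattern looks as follows.
\begin{itemize}
\item Column $0$ is erased exactly on $L\cup(Z\setminus\{z'\})$.
\item Column $1$ is erased exactly on $I_1\cup Y\cup\{z\}$.
\item If node $v$ has parent $u$, then column $v$ is erased exactly on $I_u\cup I_v\cup Y$.
\item Every column in $R$ is erased on all of $Z$.
\end{itemize}

\subsection{The linear equation of a tree pattern}

Let $C_\col$ and $C_\row$ be MDS codes over any field. We define the following objects, none of which depends on $\sigma$.
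\begin{itemize}
\item For $v<t$, let $y_v\in C_\row$ have support $\{v,2v,2v+1\}\cup S^*$ and $y_v(v)=1$.
\item For $v\ge t$ and $S\in\cS$, let $y_{v,S}\in C_\row$ have support $\{v,0\}\cup S$ and $y_{v,S}(v)=1$. Put $\theta_v(S)=y_{v,S}(0)$.
\item For every node $v$, let $w_v\in C_\col$ have support $W_v=I_v\cup Y\cup\{z\}$ and $w_v(z)=1$. Note that $|W_v|=a+1$.
\item Let $x\in C_\col^\perp$ vanish exactly on the $a-1$ coordinates $Z\setminus\{z'\}$, with $x(z')=1$.
\item Let $\eta_1=1$, and let $\eta_v=-\eta_u\,y_u(v)$ when $v$ has parent $u$. Every $\eta_v$ is nonzero.
\end{itemize}
For $i\in I_v$ put $c_i=\eta_v\,w_v(i)\,x(i)$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(\sigma)=\sum_{v=t}^{2t-1}\ \sum_{i\in I_v}c_i\,\theta_v(\sigma(i)).
\end{equation}

\begin{lemma}\label{lem:nullity}
The nullity of $C_\col\otimes C_\row$ on $E(\sigma)$ is $h+1$ if $\Lambda(\sigma)=0$, and is $h$ otherwise.
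\end{lemma}

\begin{proof}
Since $C_\col$ is MDS and $|Z|=a$, a word $M$ of the tensor code is specified by choosing its rows outside $Z$ freely in $C_\row$. Each column of $M$ is then determined by its entries outside $Z$. Say that a row or column \emph{fits} if it vanishes on its unerased cells.

A row $i\in I_v$ fits if and only if it equals $\mu_iy_v$ (when $v<t$) or $\mu_iy_{v,\sigma(i)}$ (when $v\ge t$) for a scalar $\mu_i$. The fitting choices for the rows in $Q$ form a space of dimension $\sum_ih_i=h$. The remaining unerased cells all lie in $Z\times B$. Fitting rows in $Q$ vanish on $B$, so they do not affect these cells. Thus the nullity is $h$ plus the dimension of the space of vectors $\mu$ for which all columns in $B$ fit.

We claim that columns $1,\dots,2t-1$ fit if and only if there is a scalar $\kappa$ with
\begin{equation}\label{eq:mu}
\mu_i=\kappa\,\eta_v\,w_v(i)\qquad\text{for all }i\in I_v
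\end{equation}
at every node $v$. Outside $Z$, column $1$ has the entries $\mu_i$ on $I_1$ and zeros elsewhere. It fits if and only if it is a multiple $\kappa w_1$. This is~\eqref{eq:mu} at the root.

Now let $v$ have parent $u$, and assume~\eqref{eq:mu} at $u$. Outside $Z$, column $v$ has the entries
\[
\mu_i\,y_u(v)=-\kappa\,\eta_v\,w_u(i)\quad(i\in I_u),\qquad\mu_i\quad(i\in I_v),
\]
and zeros elsewhere. Compare it with the codeword $\kappa\eta_v(w_v-w_u)$. This codeword vanishes at $z$, so it is supported inside $I_u\cup I_v\cup Y$. It also agrees with column $v$ on $I_u$. If column $v$ fits, the difference of the two is supported inside $I_v\cup Y$. That set has size $a$, so the difference is zero and~\eqref{eq:mu} holds at $v$. Conversely, if~\eqref{eq:mu} holds at $v$, the two codewords agree outside $Z$. They are then equal, and column $v$ fits. The claim follows by induction on $v$.

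Finally, assume~\eqref{eq:mu} at every node. Column $0$ fits if and only if $M(z',0)=0$. Taking its inner product with $x$ gives
\[
0=M(z',0)+\sum_{v\ge t}\sum_{i\in I_v}x(i)\,\mu_i\,\theta_v(\sigma(i))=M(z',0)+\kappa\Lambda(\sigma).
\]
So $\kappa$ is free if $\Lambda(\sigma)=0$, and must be zero otherwise.
\end{proof}

\subsection{Trivial and nontrivial labelings}

\begin{lemma}\label{lem:trivial}
If $\sigma$ is trivial, then $\Lambda(\sigma)=0$ for every pair of MDS codes.
\end{lemma}

\begin{proof}
Since $x$ vanishes on $Y\cup\{z\}$, we have $\sum_{i\in I_v}c_i=\eta_v\langle w_v,x\rangle=0$ for every $v$. Hence each inner sum in~\eqref{eq:Lambda} vanishes.
\end{proof}

\begin{lemma}\label{lem:generic}
In every characteristic $p$ there are MDS codes $C_\col$ and $C_\row$ for which $\Lambda(\sigma)\ne0$ for all nontrivial $\sigma$.
\end{lemma}

\begin{proof}
Work over the rational function field $\F_p(\alpha_0,\dots,\alpha_{n-1},\beta_1,\dots,\beta_m)$. Take the Vandermonde parity check matrices $(\alpha_j^e)_{0\le e<b}$ for $C_\row$ and $(\beta_i^e)_{0\le e<a}$ for $C_\col$. By Lagrange interpolation, the row codeword with support $T$, where $|T|=b+1$, is proportional to $j\mapsto\prod_{l\in T\setminus\{j\}}(\alpha_j-\alpha_l)^{-1}$ on $T$. The same holds for the column code. Therefore, for a leaf $v$ and $i\in I_v$,
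\[
\theta_v(S)=-\prod_{l\in S}\frac{\alpha_v-\alpha_l}{\alpha_0-\alpha_l},\qquad
w_v(i)=\frac{\prod_{j\in W_v\setminus\{z\}}(\beta_z-\beta_j)}{\prod_{j\in W_v\setminus\{i\}}(\beta_i-\beta_j)},\qquad
x(i)=\prod_{j\in Z\setminus\{z'\}}\frac{\beta_i-\beta_j}{\beta_{z'}-\beta_j}.
\]
In particular $\theta_v$ is injective on $\cS$. Also, $\theta_v$ and $\eta_v$ involve only the variables $\alpha$.

Let $\sigma$ be nontrivial, and choose a leaf $v$ and rows $i,i'\in I_v$ with $\sigma(i)\ne\sigma(i')$. The factor $\beta_i-\beta_{i'}$ occurs once in the denominators of $c_i$ and $c_{i'}$, and in no other denominator in~\eqref{eq:Lambda}. Multiply $\Lambda(\sigma)$ by this factor and then substitute $\beta_{i'}=\beta_i$. By the formulas above, $(\beta_i-\beta_{i'})c_i$ becomes a nonzero element $\rho$, and $(\beta_i-\beta_{i'})c_{i'}$ becomes $-\rho$. All other terms become zero. The result is
\[
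\rho\,\big(\theta_v(\sigma(i))-\theta_v(\sigma(i'))\big)\ne0,
\]
so $\Lambda(\sigma)\ne0$.
\end{proof}

\section{Lower bounds on field size for MR tensor codes}\label{sec:lower}

The three lemmas show that, for an MR code, the equation $\Lambda(\sigma)=0$ has only its trivial solutions. We read it as an equation in $g$ unknowns, each of which holds one label from every leaf block. Grouping the labels in this way makes the logarithmic loss depend on $g$ alone, and not on $t$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $C$ be the MR code. The hypotheses give $r,k\ge2$ and
\[
h\le(r-2)(k-2)\le rk-\max\{r,k\}.
\]
By Lemma~\ref{lem:basic}(2), the component codes of $C$ are MDS. Let $\Lambda$ be their form~\eqref{eq:Lambda}.

If $\sigma$ is nontrivial, then Lemmas~\ref{lem:nullity} and~\ref{lem:generic} give a tensor code in characteristic $p$ with nullity $h$ on $E(\sigma)$. By Lemma~\ref{lem:basic}(1), $C_\col\otimes C_\row$ has nullity at most $h$ there. Lemma~\ref{lem:nullity} then gives $\Lambda(\sigma)\ne0$. Together with Lemma~\ref{lem:trivial}, this shows that $\Lambda(\sigma)=0$ if and only if $\sigma$ is trivial.

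Write $I_v=\{i(v,1),\dots,i(v,g)\}$. Let $X=\cS^t$, with coordinates indexed by the leaves. For $e\in[g]$ and $\mathbf S=(S_t,\dots,S_{2t-1})\in X$, define
\[
f_e(\mathbf S)=\sum_{v=t}^{2t-1}c_{i(v,e)}\,\theta_v(S_v).
\]
Given $\mathbf S^1,\dots,\mathbf S^g\in X$, set $\sigma(i(v,e))=S^e_v$. Then $\sum_ef_e(\mathbf S^e)=\Lambda(\sigma)$, and $\sigma$ is trivial exactly when $\mathbf S^1=\dots=\mathbf S^g$. By Lemma~\ref{lem:slice}(1),
\[
\binom{n-2t}{b-1}^t=|X|\le q^{\gamma_p(g)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose
\[
t=\max\Big\{1,\Big\lfloor\frac{\min\{r,k\}}8\Big\rfloor\Big\},\qquad
g=\begin{cases}2&\text{if }r<8,\\ \min\{a,\lfloor r/(4t)\rfloor\}&\text{if }r\ge8.\end{cases}
\]
If $r<8$, then $t=1$ and $(2t-1)g=2$. If $r\ge8$, then $t\le r/8$, so $g\ge2$ and $(2t-1)g\le r/2$. In both cases $2\le g\le a$ and $r-(2t-1)g\ge(r-2)/2$. Also, either $t=1$ or $t\le k/8$, so $k-2t\ge(k-2)/2$. Hence Theorem~\ref{thm:explicit} applies.

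Since $b-1\ge b/2$ and $k-2t+1\ge k/2$, that theorem and Lemma~\ref{lem:entropy}(2) give
\begin{equation}\label{eq:mid}
\log q\ge\frac{t}{6\gamma_p(g)}\log\binom nb .
\end{equation}
We have $t\ge\min\{r,k\}/16$ and $g\ge\min\{a,r/(8t)\}$. Moreover $\min\{r,ak\}\le G\min\{r,k\}$. Consequently
\[
t\ge\frac{\min\{r,ak\}}{16G},\qquad
tg\ge\frac{\min\{r,ak\}}{16},\qquad
g\le\min\Big\{a,\ 4\max\Big\{1,\frac rk\Big\}\Big\}\le4G.
\]
Inserting the two bounds of~\eqref{eq:gamma} into~\eqref{eq:mid} yields
\[
\log q\ge\frac{\min\{r,ak\}\log\binom nb}{96\min\{G,\ (p+1)\log(4G)\}}.
\]
The transpose of an MR code is MR, so the same inequality holds with the other term of $\Phi$ in the numerator. Averaging the two proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In case (1), $r\ge m/2\ge2$ and $k\ge br$. So $G=b$ and $\Phi=r\log\binom nb+br\log\binom ma$. We have $\log\binom nb\le ab\log m$ and $\frac a2\log m\le\log\binom ma\le a\log m$. Thus $\Phi=\Theta(abm\log m)$.

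In case (2), $r\ge ak$. So $G=a$ and $\Phi=ak\log\binom nk+k\log\binom ma$. We have $\frac k2\log n\le\log\binom nk\le k\log n$ and $\log\binom ma\le a\log n$. Thus $\Phi=\Theta(ak^2\log n)$.

In both cases, apply Theorems~\ref{thm:main} and~\ref{thm:upper} with $p=2$ and $h=0$.
\end{proof}

\section{Lower bounds on field size for $\MDS(\ell)$}\label{sec:mds}

With a single column parity each block is a single row, so nothing can cancel within a block. Instead we let the internal rows of the tree depend on a label too. The equation then holds exactly when all the labels coincide. To prove this we use one direction of the equivalence between higher order MDS codes and generic zero patterns.

\begin{theorem}[\cite{BGM23}]\label{thm:gzp}
Let $C$ be an $(n,k)$-$\MDS(\ell)$ code. Let $A_1,\dots,A_k\subseteq[n]$ include at most $\ell$ distinct sets, and suppose that $|\bigcap_{i\in P}A_i|\le k-|P|$ for every nonempty $P\subseteq[k]$. Then $C$ has a basis whose $i$-th member vanishes on $A_i$ for each $i$.
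\end{theorem}

\begin{lemma}\label{lem:mds}
Let $C$ be an $(n,k)$-$\MDS(\ell)$ code over a field $\F_q$ of characteristic $p$, with $b=n-k\ge2$. If $t\ge2$ is an integer with $2t\le\min\{\ell,k+1\}$, then $q^{\gamma_p(t)}\ge\binom{n-2t+1}{b-1}$.
\end{lemma}

\begin{proof}
Use the tree of Section~\ref{sec:tree}. Now index the columns by $[n]$, let $B=[2t-1]$, and let $X$ be the family of $(b-1)$-subsets of $[n]\setminus B$. Given $S,S_t,\dots,S_{2t-1}\in X$, define sets of size $b+1$ by
\[
T_v=\begin{cases}
\{2,3\}\cup S&v=1,\\
\{v,2v,2v+1\}\cup(S\setminus\{\min S\})&1<v<t,\\
\{v,1\}\cup S_v&v\ge t.
\end{cases}
\]
Let $y_v\in C$ have support $T_v$, normalized by $y_1(2)=1$ and by $y_v(v)=1$ for $v\ge2$.

A column $v\in B\setminus\{1\}$ lies only in $T_v$ and $T_u$, where $u$ is the parent of $v$. We identify this column with the tree edge $uv$. A combination $\sum_v\mu_vy_v$ vanishes on all these columns if and only if $\mu_v=\mu_1\eta_v$ for all $v$, where $\eta_1=1$ and $\eta_v=-\eta_uy_u(v)$. Each $\eta_v=\eta_v(S)$ depends only on $S$. For a leaf $v$, the value $y_v(1)=\theta_v(S_v)$ depends only on $S_v$. Hence the restrictions $y_v|_B$ are linearly dependent if and only if
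\begin{equation}\label{eq:mds}
\sum_{v=t}^{2t-1}\eta_v(S)\,\theta_v(S_v)=0.
\end{equation}
By Lemma~\ref{lem:slice}(2), it suffices to show that~\eqref{eq:mds} holds exactly when every $S_v$ equals $S$.

If every $S_v$ equals $S$, then all $2t-1$ words $y_v$ are supported inside $B\cup S$. The codewords supported there form a space of dimension $2t-2$. So the $y_v$ are dependent, and~\eqref{eq:mds} holds.

Suppose that some $S_v\ne S$. For a nonempty set $P$ of nodes, write $T_P=\bigcup_{v\in P}T_v$. We claim that
\begin{equation}\label{eq:hall}
|T_P\cap B|\ge|P|\qquad\text{and}\qquad|T_P|\ge|P|+b.
\end{equation}
If $P$ is the whole tree, then $T_P$ contains $B$ and two distinct members of $X$, which proves both inequalities. Otherwise, root the tree at a node outside $P$. This shows that $P$ touches at least $|P|$ edges, which is the first inequality. For the second there are two cases.
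\begin{itemize}
\item If $P$ contains a leaf, then $T_P$ also contains column $1$ and $b-1$ columns outside $B$.
\item If $P$ contains no leaf, then $T_P$ contains the $2|P|$ columns $2v,2v+1$ for $v\in P$. It also contains the other $b-1$ elements of $T_{\min P}$, none of which is among these columns.
\end{itemize}
This proves~\eqref{eq:hall}.

Consider the $2t-1$ sets $[n]\setminus T_v$ together with $k-|B|$ copies of $B$. They satisfy the hypothesis of Theorem~\ref{thm:gzp}. Indeed, a subfamily with no copy of $B$ has an intersection of size $n-|T_P|\le k-|P|$. A subfamily with $j\ge1$ copies of $B$ and a possibly empty set $P$ of nodes has an intersection of size at most $|B|-|P|\le k-j-|P|$.

So $C$ has a basis made of multiples of the $y_v$ and of words that vanish on $B$. Since $C$ is MDS and $|B|\le k$, it projects onto $\F_q^B$. The $|B|$ vectors $y_v|_B$ therefore span $\F_q^B$. They are independent, and~\eqref{eq:mds} fails.
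\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
Apply Lemma~\ref{lem:mds} with $t=\lfloor w/4\rfloor\ge\max\{2,w/8\}$. Since $b-1\ge b/2$ and $k-2t+2\ge k/2$, Lemma~\ref{lem:entropy}(2) gives $\log\binom{n-2t+1}{b-1}\ge\frac16\log\binom nk$. By~\eqref{eq:gamma}, $\gamma_p(t)\le8(p+1)(\log w)/w$. The theorem follows.
\end{proof}

\begin{thebibliography}{BDG$^+$24}

\bibitem[BCC$^+$17]{BCC} J.~Blasiak, T.~Church, H.~Cohn, J.~A. Grochow, E.~Naslund, W.~F. Sawin and C.~Umans. On cap sets and the group-theoretic approach to matrix multiplication. \emph{Discrete Analysis}, 2017. arXiv:1605.06702.

\bibitem[BDG$^+$24]{BDGGL} J.~Brakensiek, M.~Dhar, J.~Gao, S.~Gopi and M.~Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778, 2024.

\bibitem[BDG24]{BDG24} J.~Brakensiek, M.~Dhar and S.~Gopi. Improved field size bounds for higher order MDS codes. \emph{IEEE Trans. Inform. Theory}, 2024. arXiv:2212.11262.

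\bibitem[BDG25]{BDG25} J.~Brakensiek, M.~Dhar and S.~Gopi. Improved constructions and lower bounds for maximally recoverable grid codes. arXiv:2509.15013, 2025.

\bibitem[BG26]{BG} J.~Brakensiek and V.~Guruswami. Maximal recoverability: a nexus of coding theory. arXiv:2602.22042, 2026.

\bibitem[BGM22]{BGM22} J.~Brakensiek, S.~Gopi and V.~Makam. Lower bounds for maximally recoverable tensor codes and higher order MDS codes. \emph{IEEE Trans. Inform. Theory}, 2022. arXiv:2107.10822.

\bibitem[BGM23]{BGM23} J.~Brakensiek, S.~Gopi and V.~Makam. Generic Reed--Solomon codes achieve list-decoding capacity. In \emph{STOC}, 2023. arXiv:2206.05256.

\bibitem[CLP17]{CLP} E.~Croot, V.~F. Lev and P.~P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. \emph{Ann. of Math.}, 185, 2017.

\bibitem[EG17]{EG} J.~S. Ellenberg and D.~Gijswijt. On large subsets of $\F_q^n$ with no three-term arithmetic progression. \emph{Ann. of Math.}, 185, 2017.

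\bibitem[GHK$^+$17]{GHK} P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang and S.~Yekhanin. Maximally recoverable codes for grid-like topologies. In \emph{SODA}, 2017. arXiv:1605.05412.

\bibitem[HPYW21]{HPYW} L.~Holzbaur, S.~Puchinger, E.~Yaakobi and A.~Wachter-Zeh. Correctable erasure patterns in product topologies. In \emph{ISIT}, 2021.

\bibitem[KLR19]{KLR} D.~Kane, S.~Lovett and S.~Rao. The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes. \emph{SIAM J. Comput.}, 48, 2019.

\bibitem[KMG21]{KMG} X.~Kong, J.~Ma and G.~Ge. New bounds on the field size for maximally recoverable codes instantiating grid-like topologies. \emph{J. Algebraic Combin.}, 2021. arXiv:1901.06915.

\bibitem[Kur26]{Kurz} J.~Kurz. An unbounded characteristic gap for maximally recoverable grid codes. arXiv:2612.39280, 2026.

\bibitem[LS19]{LS} L.~M. Lov\'asz and L.~Sauermann. A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$. \emph{Proc. London Math. Soc.}, 2019. arXiv:1804.08837.

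\bibitem[Tao16]{Tao} T.~Tao. A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound. Blog post, May 2016.

\end{thebibliography}

\appendix

\section{Upper bounds on field size}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p$ be the characteristic. Let $D$ be the code for $T_{m\times n}(a,b,h)$ in which the entries of the two component parity check matrices and of the global checks are independent variables over $\F_p$. Its component codes are MDS. Let $A$ be the matrix, with $mn$ columns, that lists all the checks of $D$.

Every code for the topology in characteristic $p$ is obtained by specializing $A$. It corrects $E$ if and only if the specialized columns $A_E$ are independent. So the patterns that an MR code must correct are those corrected by $D$. Call them \emph{correctable}.

Put
\[
r'=\min\{r,2ak\},\qquad k'=\min\{k,2br\},\qquad u=a+r',\qquad v=b+k'.
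\]
A \emph{box} is the product of a set of $u$ rows and a set of $v$ columns. Let $e=uv-r'k'$. Then $e\ge ak'\ge\min\{ak,br\}\ge h$. Let $\cP$ be the family of correctable patterns that lie in a box and have between $e$ and $2e$ cells.

\begin{claim}\label{cl:box}
Let $E$ be a nonempty correctable pattern. Suppose that each nonempty row of $E$ has more than $b$ cells and each nonempty column has more than $a$ cells. Then $E$ is contained in a member of $\cP$.
\end{claim}

\begin{proof}
Let $E$ meet $a+r_0$ rows and $b+k_0$ columns, so that $1\le r_0\le r$ and $1\le k_0\le k$. The words of $D$ supported in this subgrid form a space of dimension at least $r_0k_0-h$. They are determined by the cells of the subgrid outside $E$. Therefore
\[
(b+1)(a+r_0)\le|E|\le ab+ak_0+br_0+h.
\]
This gives $r_0\le ak_0+h\le2ak$. Symmetrically $k_0\le2br$, so $E$ lies in a box.

The words of $D$ supported in that box form a space of some dimension $d$ with $r'k'-h\le d\le r'k'$. They are determined by the cells of the box outside $E$, and hence by some $d$ of those cells. The other $uv-d$ cells of the box form a correctable pattern containing $E$. Its size is between $e$ and $e+h\le2e$.
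\end{proof}

\begin{claim}\label{cl:count}
$|\cP|\le2^{27\Phi}$.
\end{claim}

\begin{proof}
If $u=m$, there is one choice for the rows of a box. Otherwise $r>2ak$, so $u=a(2k+1)$ and $\min\{k,br\}=k$. A set of $u$ rows is then a union of $2k+1\le3k$ sets of size $a$. In both cases there are at most $\binom ma^{3\min\{k,br\}}$ choices. The columns are symmetric, so there are at most $2^{3\Phi}$ boxes.

A set of between $e$ and $2e$ cells is a union of two sets of $e$ cells. So each box contains at most $\binom{uv}e^2$ members of $\cP$. By Lemma~\ref{lem:entropy},
\[
\log\binom{uv}e\le uv\,H\Big(\frac{r'}u\cdot\frac{k'}v\Big)
\le2r'\Psi(b,k')+2k'\Psi(a,r')
\le6r'\log\binom nb+6k'\log\binom ma\le12\Phi.
\]
The claim follows.
\end{proof}

For each $E\in\cP$, choose a nonzero $|E|\times|E|$ minor of $A_E$. Multiply these minors together with all maximal minors of the two component parity check matrices. There are $\binom ma+\binom nb\le2^\Phi$ minors of the second kind, and every factor has degree at most $mn\le2^\Phi$. The product is thus a nonzero polynomial of degree at most $2^{28\Phi}+2^{2\Phi}<q$. It is nonzero at some point over $\F_q$.

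That point defines a code $C$ with MDS component codes which corrects every member of $\cP$. Suppose that a nonzero word of $C$ were supported inside a correctable pattern. Its support would be correctable, and by the MDS property it would satisfy the hypothesis of Claim~\ref{cl:box}. The word would then be supported inside a member of $\cP$, a contradiction. So $C$ is MR.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mdsupper}]
Let $w=\min\{\ell,k\}$ and $b=n-k$. By~\cite[Lemma 3.1]{BGM22}, the $\MDS(\ell)$ property of an MDS code need only be tested on sets with $|A_i|\le k$ and $\sum_i(k-|A_i|)=k$. At most $k$ of these sets have size less than $k$, and each of the others spans $\F^k$. So every $\MDS(w)$ code of dimension $k$ is $\MDS(\ell)$.

By~\cite[Theorem 1.4]{BGM22}, the row code of a $(w,n,1,b)$-MR tensor code is $\MDS(w)$. For these parameters $\Phi\le w\log\binom nk+s\log w$, where $s=\min\{k,bw\}$. By Lemma~\ref{lem:entropy},
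\[
s\log w\le\Psi(s,ws)\le\Psi(wb,wk)\le3w\log\binom nk .
\]
Hence $\Phi\le4w\log\binom nk$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Proofs of the preliminary lemmas}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:slice}}

A \emph{slice} is a function of several variables that is the product of a function of one variable and a function of the others. We use Tao's lemma~\cite{Tao}: over any field, if $U$ is a finite set and $j\ge2$, then the indicator of the diagonal of $U^j$ is not a sum of fewer than $|U|$ slices.

Fix $s\ge1$. Extend the maps $f_e$, and the maps $\lambda_e$ in case (2), coordinatewise to maps $X^s\to\F_q^s$. The hypothesis continues to hold. Identify $\F_q^s$ with $\F_p^d$, where $p^d=q^s$, and let $L_1,\dots,L_d$ be the coordinates of the sum in the hypothesis. Each $L_j$ is an $\F_p$-linear form in the coordinates of $f_1(x_1),\dots,f_g(x_g)$. In case (2) its coefficients depend on $x_0$. The indicator of the diagonal is
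\[
\prod_{j=1}^d\big(1-L_j^{p-1}\big).
\]
Expand this product, and reduce all exponents below $p$ using the identity $y^p=y$ on $\F_p$. Every monomial has degree at most $(p-1)d$. So it has degree at most $(p-1)d/g$ in the coordinates of some $f_e(x_e)$.

Group the terms according to such an $e$ and the corresponding factor. This writes the indicator as a sum of at most $gN$ slices, where $N$ counts the vectors in $\{0,\dots,p-1\}^d$ whose sum is at most $(p-1)d/g$. For every $0<\xi\le1$,
\[
N\le\xi^{-(p-1)d/g}\,(1+\xi+\dots+\xi^{p-1})^d .
\]
By Tao's lemma, $|X|^s\le g\,q^{s\gamma_p(g)}$. Take $s$-th roots and let $s\to\infty$.\qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

Homogeneity is clear. Monotonicity follows from $\partial\Psi/\partial x=\log(1+y/x)>0$ and symmetry.

(1) Let $N=\binom{x+y}x$. The standard entropy bounds are $N\le2^{\Psi(x,y)}\le(x+y+1)N$. Since $N\ge x+y\ge2$, we have $x+y+1\le N^2$.

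(2) By (1),
\[
\log\binom{x+y}x\ge\frac13\Psi\Big(\frac b2,\frac k2\Big)=\frac16\Psi(b,k)\ge\frac16\log\binom{b+k}b.
\]

(3) Take independent bits with means $\alpha$ and $\beta$. Their product has entropy $H(\alpha\beta)$. Conditioning on the first bit gives $H(\alpha\beta)\le H(\alpha)+\alpha H(\beta)$. This proves the inequality when $\beta\ge1/2$, and by symmetry when $\alpha\ge1/2$. In the remaining case $\alpha\beta<1/4$, and so
\[
H(\alpha\beta)\le\alpha\beta\log\frac{\mathrm e}{\alpha\beta}\le2\alpha\beta\log\frac1{\alpha\beta}\le2\alpha H(\beta)+2\beta H(\alpha).
\]
This completes the proof.\qed

\end{document}
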